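# An exact well-posedness criterion and a dichotomy for hybrid equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C15, 90C33, 68Q17

**Keywords:** Hybrid equilibrium constraints; Stochastic complementarity problem; P-matrix; Sample average approximation; PPAD

**Abstract.** This paper determines when coupled "here-and-now" and "wait-and-see" complementarity constraints are well posed for every distribution. For smooth data with bounded Jacobian, compactly supported parameters and any number of stages, unique solvability with a distribution-free Lipschitz bound is shown to be equivalent to uniform positivity of certain principal minors on convex hulls of Schur complements. For two stages, Lipschitz data and a compact upper-level set, this hull condition gives a convergence rate for the smoothed and penalized sample average approximation. For two-stage linear constraints with a fixed P-matrix, it gives a dichotomy. If the condition holds, equilibria are unique, sampling is uniformly consistent and, for rational data, weakly coupled copies of the system are solvable in polynomial time. If it fails, some distribution has several equilibria, some instance admits no uniformly consistent sampling method and, for rational data, solving weakly coupled copies is PPAD-hard. The second case already occurs for a matrix of order four.

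## 1. Introduction

A mathematical program with equilibrium constraints optimizes over the solutions of a complementarity system [1]. In its stochastic versions, the lower-level decision is taken either before the random event ("here-and-now") or after it ("wait-and-see"); see the survey [2]. Liu, Zhang and Lin [3] combined the two types in the stochastic mathematical program with hybrid equilibrium constraints (SMPHEC)

$$
\begin{aligned}
\min\ & \mathbb E[f(x,y,z(\xi),\xi)]\\
\text{s.t. }\ & x\in X,\quad 0\le y\perp \mathbb E[G(x,y,z(\xi),\xi)]\ge0,\\
&0\le z(\xi)\perp H(x,y,z(\xi),\xi)\ge0\quad\text{a.e. }\xi\in\Xi,
\end{aligned}\tag{1.1}
$$

where $y\in\mathbb R^m$ and $z(\xi)\in\mathbb R^s$. They motivated the model by an example, eliminated $z$ by assuming that $H$ is strongly monotone in $z$, and studied the convergence of a sampling method. Two questions underlie that work. When do the constraints determine a stable response that can be recovered from samples? Does mixing the two types of constraints create difficulties that neither type has alone?

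For deterministic systems, well-posedness is classical. A linear complementarity problem (LCP) is uniquely solvable for every right-hand side exactly when its matrix is a P-matrix, that is, has positive principal minors [4]. Nonlinear versions are given in [5,6].

The constraints of (1.1) are now studied as two-stage stochastic variational inequalities [7]. Chen, Sun and Xu [8] and Chen, Shapiro and Sun [9] obtain global uniqueness from strong monotonicity, which is still used in recent work [10]. Elicitable monotonicity and pseudomonotonicity have been used for algorithms and for existence [11,12]. These are sufficient conditions. We know of no earlier necessary and sufficient condition for well-posedness under all distributions.

To state ours, write the Jacobian of $(G,H)$ with respect to $(y,z)$, and its Schur complements, as

$$
M=\begin{pmatrix}A&B\\ C&D\end{pmatrix},\qquad
M^\alpha=A-B_{\cdot\alpha}D_{\alpha\alpha}^{-1}C_{\alpha\cdot},\quad \alpha\subseteq\{1,\dots,s\},\tag{1.2}
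$$

with $M^\emptyset=A$. The *hull condition* requires a uniform positive lower bound on the principal minors of $D$ and, for each $(x,y)$, of all matrices in

$$
\operatorname{conv}\{M(x,y,z,\xi)^\alpha:\ z\in\mathbb R^s,\ \xi\in\Xi,\ \alpha\subseteq\{1,\dots,s\}\}.\tag{1.3}
$$

Let $X$ and $\Xi$ be compact and let $M$ be bounded. We prove the following.

- The hull condition holds if and only if the constraints are uniquely solvable and Lipschitz stable under random shifts of both sides of the complementarity relations, with a constant independent of the distribution. The criterion extends to any number of stages. For linear constraints, uniqueness alone implies it (Theorem 4.1 and Corollary 4.1).
- Under the hull condition and for Lipschitz data, global solutions of the approximation in [3] have expected optimality gap $O(N^{-1/2}+\mu+\rho^{-1})$. Here $N$ is the sample size, and $\mu$ and $\rho$ are the smoothing and penalty parameters (Theorem 5.1).
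- Every constant P-matrix that violates the condition admits an instance on which no sampling method is uniformly consistent (Theorem 5.2).
- For every rational P-matrix, weakly coupled copies of the hybrid system are solvable in polynomial time if the condition holds, and solving them is PPAD-hard otherwise. The corresponding pure here-and-now and pure wait-and-see systems are always solvable in polynomial time (Theorem 6.1).
- In each dimension, a single P-matrix produces every nonempty compact set, up to an affine bijection, as its set of first-stage equilibria when only the distribution varies (Theorem 6.2).

The Schur complements (1.2) appear in the analysis of the monotone case in [8]. Our proof passes through a weighted monotonicity condition, which is a nonanticipative form of the Fiedler–Pták characterization of P-matrices [13]. Weighted monotonicity as a sufficient condition for uniqueness goes back to Rosen [14] and, under incomplete information, to Ui [15]. Miyashita and Ui [16] give an exact uniqueness condition in a different setting, namely linear games with undirected interactions and arbitrary private signals.

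Section 2 presents an example, and Section 3 collects the basic tools. The criterion is proved in Section 4. Section 5 treats sampling, and Section 6 treats complexity and equilibrium sets.

## 2. A hybrid system with three equilibria

Suppose that $(G,H)=M(y,z)+q(\xi)$ with a constant P-matrix $M$. If all variables were here-and-now, we would have one LCP with right-hand side $\mathbb E[q]$. If all were wait-and-see, we would have one LCP per scenario. In both cases the solution is unique.

Now let $\xi$ equal $0$ or $1$ with probability $1/2$ each. For $\theta\ge0$ and $e\in\mathbb R$, consider

$$
\begin{aligned}
&0\le y_1\perp \mathbb E[y_1+\theta y_2-2z_1]-1+e\ge0,
&&0\le z_1\perp y_1+z_1-\xi\ge0,\\
&0\le y_2\perp \mathbb E[y_2-2z_2]\ge0,
&&0\le z_2\perp y_2-z_1+z_2\ge0 .
\end{aligned}\tag{2.1}
$$

The block $D$ is positive definite, as assumed in [3]. The four Schur complements are

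$$
\begin{pmatrix}1&\theta\\0&1\end{pmatrix},\quad
\begin{pmatrix}3&\theta\\0&1\end{pmatrix},\quad
\begin{pmatrix}1&\theta\\0&3\end{pmatrix},\quad
\begin{pmatrix}3&\theta\\2&3\end{pmatrix}.
$$

The principal minors of $M$ are the numbers $\det D_{\alpha\alpha}\det(M^\alpha)_{\beta\beta}$. Hence $M$ is a P-matrix exactly when $\theta<9/2$. However, the average of the first and last complements has determinant $4-\theta$.

Write $a^+=\max\{a,0\}$. For $\xi=0$ we have $z=0$. For $\xi=1$ we have $z_1=(1-y_1)^+$ and $z_2=(z_1-y_2)^+$. It follows that $y_2=(1-y_1)^+/2$, and (2.1) reduces to

$$
0\le y_1\perp y_1+(\theta/2-1)(1-y_1)^+-1+e\ge0 .
$$

For $\theta=4.4$ and $e=-0.1$ there are exactly three solutions, $y_1=0$, $0.5$ and $1.1$. For $\theta=4$ we obtain

$$
0\le y_1\perp (y_1-1)^++e\ge0 .\tag{2.2}
$$

This system acts as a switch: $y_1=0$ if $e>0$, any $y_1\in[0,1]$ is a solution if $e=0$, and $y_1>1$ if $e<0$. We will show that every P-matrix violating the hull condition produces such a switch.

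## 3. Preliminaries

We write $|\cdot|$ for the Euclidean and spectral norms, and $\mathrm{LCP}(Q,q)$ for the problem $0\le w\perp Qw+q\ge0$. The following facts can be found in [17].

- A matrix $Q$ is a P-matrix if and only if no $u\ne0$ satisfies $u_i(Qu)_i\le0$ for all $i$.
- For a P-matrix, the solution of $\mathrm{LCP}(Q,q)$ is unique and Lipschitz continuous in $q$.
- If all principal minors of $Q$ are nonnegative, then $Q+\varepsilon I$ is a P-matrix for every $\varepsilon>0$.

We work with $T$ stages. Partition $\{1,\dots,k\}$ into nonempty sets $I_1,\dots,I_T$, and let $\Xi_1,\dots,\Xi_T$ be nonempty compact subsets of Euclidean spaces. For a vector $w$ divided into stages, $w_{(t)}$ is its $t$th block and $w_{[t]}$ consists of its first $t$ blocks. Throughout Sections 3 and 4, the map

$$F:\mathbb R^k\times\Xi_1\times\dots\times\Xi_T\to\mathbb R^k$$

is continuous and is continuously differentiable in $w\in\mathbb R^k$. Its Jacobian in $w$ satisfies $|\nabla F|\le\kappa$ for some $\kappa>0$.

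A *basis* is a probability space with a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$, where $\mathcal F_1$ is trivial, together with $\mathcal F_t$-measurable random vectors $\xi_{(t)}\in\Xi_t$. A finite basis is called a *scenario tree*. Let $\mathcal L$ be the space of square integrable $w$ such that each $w_{(t)}$ is $\mathcal F_t$-measurable, with the $L^2$ norm $\|\cdot\|$. Define

$$\mathbf F(w)_{(t)}=\mathbb E[F_{(t)}(w,\xi)\mid\mathcal F_t].$$

Then $\mathbf F:\mathcal L\to\mathcal L$ is $\kappa$-Lipschitz. For data $(l,q)\in\mathcal L\times\mathcal L$, consider

$$
0\le w-l\perp \mathbf F(w)+q\ge0\quad\text{a.s.},\qquad w\in\mathcal L.\tag{3.1}
$$

The constraints of (1.1) are the case $T=2$, $w=(y,z)$, $F=(G,H)$, $\Xi_1=X$, $\Xi_2=\Xi$ and $l=q=0$.

**Definition 3.1.** System (3.1) is *$L$-well-posed* on a basis if it has exactly one solution $W(l,q)$ for all $(l,q)$, and $W$ is $L$-Lipschitz on the Hilbert space $\mathcal L\times\mathcal L$.

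Shifts of both sides are the perturbations that numerical methods produce. Any $w$ solves (3.1) with data $(r,-r)$, where $r=\min\{w,\mathbf F(w)\}$. Thus $L$-well-posedness gives the error bound

$$
\|w-W(0,0)\|\le\sqrt2\,L\,\|\min\{w,\mathbf F(w)\}\|.\tag{3.2}
$$

For $u,v\in\mathcal L$, put $[u,v]=\sum_{i=1}^k\mathbb E[(u_iv_i)^+]$. This expression is continuous, and $|[u,v]-[u,v']|\le\|u\|\,\|v-v'\|$. We will use the inequality

$$
\|w'-w\|^2\le\Gamma\,[w'-w,\ \mathbf F(w')-\mathbf F(w)].\tag{3.3}
$$

**Lemma 3.1.** *Fix a basis.*

(i) *Any $w,w'\in\mathcal L$ solve (3.1) for two data pairs whose squared distance is at most $[w'-w,\mathbf F(w')-\mathbf F(w)]$. In particular, $L$-well-posedness implies (3.3) for all $w,w'$, with $\Gamma=L^2$.*

(ii) *Suppose that, for a fixed $\Gamma$ and every $w$, (3.3) holds for all $w'$ in some neighborhood of $w$. Then (3.1) is $L$-well-posed with $L=\Gamma(1+3\kappa)+\sqrt\Gamma$.*

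**Proof.** Write $u=w'-w$ and $v=\mathbf F(w')-\mathbf F(w)$.

(i) Start from

$$l_i=l_i'=\min\{w_i,w_i'\},\qquad q_i=q_i'=-\min\{\mathbf F_i(w),\mathbf F_i(w')\}.$$

On the event $u_iv_i\le0$, both $w$ and $w'$ satisfy the $i$th relation. On the event $u_iv_i>0$, make one change. If $|u_i|\le|v_i|$, take $(l_i,l_i')=(w_i,w_i')$. Otherwise take $(q_i,q_i')=-(\mathbf F_i(w),\mathbf F_i(w'))$. The resulting data belong to $\mathcal L$ and have $w$ and $w'$ as solutions. The distance bound follows from $\min\{u_i^2,v_i^2\}\le u_iv_i$ on the second event.

(ii) We use the method of continuity for $\mathbf F+\tau I$, $0\le\tau\le2\kappa$. Call $\tau$ *regular* if the corresponding system has a unique solution $W_\tau(l,q)$ for all data and $W_\tau$ is continuous. The value $2\kappa$ is regular, since its system is the contraction equation

$$w=\max\{l,-(\mathbf F(w)+q)/(2\kappa)\}.$$

Let $\tau$ be regular. Let $w,w'$ be the solutions for $(l,q)$ and $(l+\Delta l,q+\Delta q)$, and let $\delta=\|(\Delta l,\Delta q)\|$. Complementarity gives $(u_i-\Delta l_i)(v_i+\tau u_i+\Delta q_i)\le0$. Hence

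$$
u_iv_i\le-u_i\Delta q_i+\Delta l_i(v_i+\tau u_i+\Delta q_i),
\qquad
[u,v]\le(1+3\kappa)\delta\|u\|+\delta^2 .
$$

For fixed $(l,q)$ and small $\delta$, continuity allows us to apply (3.3), which gives $\|u\|\le L\delta$. This holds at every point of every segment in $\mathcal L\times\mathcal L$, so $W_\tau$ is $L$-Lipschitz.

Now let $\tau'\ge0$ and $0\le\tau-\tau'\le1/(2L)$. The system for $\tau'$ is the contraction equation $w=W_\tau(l,q-(\tau-\tau')w)$, so $\tau'$ is regular. After finitely many steps we reach $0$. □

The next lemma eliminates one stage. The matrices $(\Lambda D+I-\Lambda)^{-1}\Lambda$ in its proof are familiar from perturbation bounds for LCPs [18].

**Lemma 3.2.** *Let $S$ have blocks $A,B,C,D$ as in (1.2), and let all principal minors of $D$ be at least $c\in(0,1]$. Given a vector $(a,b)$, put $r=Ca+Db$ and $\delta^2=\sum_i(b_ir_i)^+$. Then some $\bar S\in\operatorname{conv}\{S^\alpha\}$ satisfies*

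$$|Aa+Bb-\bar Sa|\le K\delta,\qquad |b|\le K(|a|+\delta),$$

*where $K$ depends only on $c$, the order of $S$ and a bound for $|S|$.*

**Proof.** Choose $\lambda_i\in[0,1]$ to minimize the absolute value of $e_i=\lambda_ir_i+(1-\lambda_i)b_i$. Then $e_i^2\le(b_ir_i)^+$, so $|e|\le\delta$. With $\Lambda=\operatorname{diag}(\lambda_i)$ and $R=\Lambda D+I-\Lambda$, we have $Rb=e-\Lambda Ca$.

Put $\pi_\alpha=\prod_{i\in\alpha}\lambda_i\prod_{i\notin\alpha}(1-\lambda_i)$. By Cramer's rule and multilinearity in the rows, $\det R$ and $(\det R)R^{-1}\Lambda$ are affine in each $\lambda_i$. Evaluating at the vertices of the cube gives

$$
\det R=\sum_\alpha\pi_\alpha\det D_{\alpha\alpha}\ge c,
\qquad
\bar S:=A-BR^{-1}\Lambda C=\sum_\alpha\frac{\pi_\alpha\det D_{\alpha\alpha}}{\det R}\,S^\alpha .
$$

Thus $R^{-1}$ is bounded in terms of the stated quantities. The estimates follow from $b=R^{-1}(e-\Lambda Ca)$ and $Aa+Bb=\bar Sa+BR^{-1}e$. □

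## 4. Well-posedness criterion

Write $h=(w,\xi)$ and $h_{[t]}=(w_{[t]},\xi_{[t]})$. For a matrix $S$ indexed by $I_1\cup\dots\cup I_t$, we use the notation (1.2), with the *last block* $D$ indexed by $I_t$. Define sets of matrices backward in time by $\mathcal S_T(h)=\{\nabla F(h)\}$ and

$$
\mathcal S_{t-1}(h_{[t-1]})=\operatorname{conv}\{S^\alpha:\ S\in\mathcal S_t(h'_{[t]}),\ h'_{[t-1]}=h_{[t-1]},\ \alpha\subseteq I_t\}.\tag{4.1}
$$

This step is defined whenever all last blocks at stage $t$ are P-matrices.

**Definition 4.1.** The map $F$ satisfies the *hull condition* if there is $c\in(0,1]$ such that, for $t=T,\dots,1$ and all $h_{[t]}$, every principal minor of the last block of every $S\in\mathcal S_t(h_{[t]})$ is at least $c$.

For $T=2$ this is the condition in Section 1. We first show that each matrix in (4.1) is realized by a scenario tree. On a tree, $\mathbf F$ is differentiable, with

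$$(\mathbf F'(w)u)_{(t)}=\mathbb E[(\nabla F(w,\xi)u)_{(t)}\mid\mathcal F_t].$$

**Lemma 4.1.** *Suppose that $\mathcal S_t$ is defined. Let $S\in\mathcal S_t(h_{[t]})$ and let $\bar u$ be a vector of matching size. There are a scenario tree with trivial $\mathcal F_t$ and $w,u\in\mathcal L$ such that $(w,\xi)$ extends $h_{[t]}$, $u_{[t]}=\bar u$, and $v=\mathbf F'(w)u$ satisfies*

$$v_{[t]}=S\bar u,\qquad u_iv_i=0\quad(i\in I_{t+1}\cup\dots\cup I_T).$$

**Proof.** For $t=T$, take one scenario. For $t<T$, write $S=\sum_rp_rS_r^{\alpha_r}$ as a finite convex combination in (4.1), with $p_r>0$.

Let $C_r,D_r$ be the blocks of $S_r$. Extend $\bar u$ to a vector $\bar u^r$ whose block $t+1$ equals $-((D_r)_{\alpha_r\alpha_r})^{-1}(C_r\bar u)_{\alpha_r}$ on $\alpha_r$ and vanishes elsewhere. Then $S_r\bar u^r$ vanishes on $\alpha_r$, and its first $t$ blocks equal $S_r^{\alpha_r}\bar u$.

By backward induction, there is a tree for each pair $(S_r,\bar u^r)$. Join these trees by choosing the $r$th with probability $p_r$ and revealing $r$ at stage $t+1$. The first $t$ blocks of $v$ are then averaged to $S\bar u$, and the later blocks are unchanged. □

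**Theorem 4.1.** *Under the assumptions of Section 3, the following statements are equivalent.*

(i) *For some $L$, system (3.1) is $L$-well-posed on every basis.*

(ii) *For some $L$, system (3.1) is $L$-well-posed on every scenario tree.*

(iii) *The hull condition holds.*

(iv) *There are bounded nonnegative functions $d_i$ such that*

$$
\sum_{t=1}^T\sum_{i\in I_t}d_i(h_{[t]},u_{[t]})\,u_i\,(\nabla F(h)u)_i\ge|u|^2
\quad\text{for all }h\text{ and all }u\in\mathbb R^k.\tag{4.2}
$$

*Under* (iii), *the constant in* (i) *depends only on $c$, $\kappa$ and $k$.*

Strong monotonicity is (4.2) with equal constant weights. A uniform P-property of the individual Jacobians is (4.2) with weights that may depend on all of $(h,u)$. The exact condition lies between the two: a weight may depend on the past and the present, but not on the future.

**Proof.** Clearly (i) implies (ii).

*(ii) ⇒ (iii).* Lemma 3.1(i) and differentiation give, on every tree,

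$$
\|u\|^2\le L^2[u,\mathbf F'(w)u].\tag{4.3}
$$

Suppose that $\mathcal S_t$ is defined, and let $D$ be the last block of one of its matrices. Apply Lemma 4.1 with $\bar u=(0,b)$, where $b$ is indexed by $I_t$. Only stage $t$ contributes to the right side of (4.3), so

$$|b|^2\le L^2\sum_i\big(b_i(Db)_i\big)^+ .$$

Hence $D$ is a P-matrix. Taking $b$ supported in $\alpha$ shows that all singular values of $D_{\alpha\alpha}$ are at least $L^{-2}$. Thus $\det D_{\alpha\alpha}\ge L^{-2|\alpha|}$, and backward induction gives (iii).

*(iii) ⇒ (iv).* By (iii) and Cramer's rule, all sets $\mathcal S_t$ are bounded in terms of $c,\kappa,k$. The constants below depend only on these quantities.

We show by forward induction that there are bounded nonnegative weights for stages $1,\dots,t$, with arguments as in (4.2), such that

$$
\sum_{i\in I_1\cup\dots\cup I_t}d_i\,u_i(Su)_i\ge|u|^2
\quad\text{for all }h_{[t]},\ u\text{ and }S\in\mathcal S_t(h_{[t]}).\tag{4.4}
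$$

For $t=0$ there is nothing to prove. Assume the claim for $t-1$, and fix $h_{[t]}$ and $u=(a,b)$, where $b=u_{(t)}$. With the weights already constructed, put

$$
\sigma(S)=\sum_{i\in I_1\cup\dots\cup I_{t-1}}d_i\,u_i(Su)_i,
\qquad
\delta(S)^2=\sum_{i\in I_t}\big(u_i(Su)_i\big)^+ .
$$

The matrix $\bar S$ of Lemma 3.2 belongs to $\mathcal S_{t-1}(h_{[t-1]})$. That lemma and the induction hypothesis give

$$
\sigma(S)\ge|a|^2-K_1|a|\delta(S)\ge\tfrac12|a|^2-\tfrac12K_1^2\delta(S)^2,
\qquad |u|^2\le K_2\big(|a|^2+\delta(S)^2\big).
$$

With $K_3=K_2(1+K_1^2)$, every $S\in\mathcal S_t(h_{[t]})$ therefore satisfies

$$
|u|^2\le\max_{g\in[0,1]^{I_t}}\Big\{2K_2\,\sigma(S)+K_3\sum_{i\in I_t}g_iu_i(Su)_i\Big\}.
$$

The expression in braces is affine in $S$ and in $g$ separately, and the closure of $\mathcal S_t(h_{[t]})$ is compact and convex. By the minimax theorem, one vector $g=g(h_{[t]},u)$ works for all $S$. Multiply the earlier weights by $2K_2$ and set $d_i=K_3g_i$ for $i\in I_t$. This proves (4.4), and the case $t=T$ is (iv).

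*(iv) ⇒ (ii).* Let $\Gamma$ bound the weights. On a tree, for $w,u\in\mathcal L$ and $i\in I_t$, the variable $d_i(h_{[t]},u_{[t]})u_i$ is $\mathcal F_t$-measurable. No regularity of $d_i$ is needed, because the space is finite. Taking expectations in (4.2) gives

$$\|u\|^2\le\sum_i\mathbb E[d_iu_i(\mathbf F'(w)u)_i]\le\Gamma[u,\mathbf F'(w)u].$$

By differentiability, (3.3) holds with $2\Gamma$ for all $w'$ near $w$. Lemma 3.1(ii) gives (ii).

*(ii) ⇒ (i).* Take any basis and $w,w'\in\mathcal L$, and put $v=\mathbf F(w')-\mathbf F(w)$. Choose adapted simple variables $w^j,w'^j,v^j$ converging to $w,w',v$ in $L^2$. Choose also adapted simple $\xi^j$, with values in $\prod_t\Xi_t$, converging pointwise to $\xi$.

For each $j$, these four variables generate a finite subfiltration. Let $\Pi_j$ be the orthogonal projection onto the variables adapted to it. By (ii) and Lemma 3.1(i),

$$\|w'^j-w^j\|^2\le L^2\big[w'^j-w^j,\ \Pi_j\big(F(w'^j,\xi^j)-F(w^j,\xi^j)\big)\big].$$

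Lipschitz continuity and dominated convergence give $F(w^j,\xi^j)\to F(w,\xi)$ in $L^2$, and likewise for $w'$. Moreover, $\Pi_j(F(w',\xi)-F(w,\xi))=\Pi_jv$ and $\|\Pi_jv-v\|\le\|v^j-v\|\to0$. Hence (3.3) holds on the given basis with $\Gamma=L^2$. Lemma 3.1(ii) gives (i). □

**Corollary 4.1.** *Let $F(w,\xi)=M(\xi)w$ with $M$ continuous. The hull condition holds if and only if $0\le w\perp\mathbf F(w)+q\ge0$ has at most one solution for every scenario tree and every $q\in\mathcal L$.*

**Proof.** One direction is contained in Theorem 4.1. Conversely, assume uniqueness and suppose that $[u,\mathbf F(u)]=0$. By Lemma 3.1(i), $0$ and $u$ solve (3.1) for the same data $(l,q)$. Then $-l$ and $u-l$ solve it for $(0,q+\mathbf F(l))$, so $u=0$.

Lemma 4.1 with $\bar u=(0,b)$ now shows, by backward induction, that all last blocks are P-matrices. In the same induction, Carathéodory's theorem shows that the graph of $\xi_{[t]}\mapsto\mathcal S_t$ is compact. The minors therefore have a positive lower bound. □

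For a constant matrix and two stages, the criterion thus reads: *$D$ and every convex combination of the $M^\alpha$ are P-matrices.*

By Section 2, this is strictly stronger than the P-property of $M$. It is strictly weaker than strong monotonicity, even after scaling the rows. Indeed, for $m=1$ it holds for every P-matrix. An example is $M=I+3J$, where $J$ is a cyclic permutation matrix of order three. This matrix has eigenvalues with real part $-1/2$, so no positive row scaling makes it monotone.

## 5. Convergence analysis

We return to (1.1). For a distribution $\nu$ on $\Xi$, let $\vartheta_\nu(x)$ be the least objective value over the solutions of the constraints at $x$. Let $\xi^1,\dots,\xi^N$ be independent samples from $\nu$, with empirical distribution $\nu_N$.

### 5.1. Convergence under the hull condition

Let $\phi(a,b;\mu)=a+b-\sqrt{a^2+b^2+\mu^2}$, applied componentwise. The approximation proposed in [3] is

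$$
\begin{aligned}
\min\ &\frac1N\sum_{\ell=1}^Nf(x,y,z^\ell,\xi^\ell)+\rho|\Psi|^2\\
\text{s.t. }\ &x\in X,\quad \phi\big(z^\ell,H(x,y,z^\ell,\xi^\ell);\mu\big)=0,\quad \ell=1,\dots,N,
\end{aligned}\tag{5.1}
$$

where $\Psi=\phi\big(y,\frac1N\sum_\ell G(x,y,z^\ell,\xi^\ell);\mu\big)$.

**Theorem 5.1.** *Let $X$ and $\Xi$ be compact. Let $f,G,H$ be continuous, and Lipschitz in $(x,y,z)$ uniformly in $\xi$. Suppose that $(G,H)$ is continuously differentiable in $(y,z)$ and satisfies the hull condition. Then (5.1) has a global solution for all $\mu\ge0$ and $\rho>0$. Any measurable choice $x^N$ of its $x$-component satisfies*

$$
\mathbb E\big[\vartheta_\nu(x^N)-\min_X\vartheta_\nu\big]\le K\big(N^{-1/2}+\mu+\rho^{-1}\big),
$$

*where $K$ is independent of $\nu,N,\mu$ and $\rho$.*

**Proof.** All constants below are independent of $\nu,N,\mu,\rho$. A solution for one parameter value also solves the system for another value, with $q$ equal to the resulting change in the function.

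Theorem 4.1 with $T=1$ therefore shows that the wait-and-see solution $z(x,y,\xi)$ is unique, continuous and uniformly Lipschitz in $(x,y)$. With $T=2$, it shows that the here-and-now solution $y_\nu(x)$ is uniformly Lipschitz in $x$. This solution is uniformly bounded, because $w=0$ solves (3.1) for the data $(0,-\mathbf F(0))$.

Let $g(x,\xi)$ be the value of $(G,f)$ at $(x,y_\nu(x),z(x,y_\nu(x),\xi),\xi)$. This function is bounded and uniformly Lipschitz in $x$. The maximal inequality for such classes [19, Theorems 2.7.11 and 2.14.2] gives

$$
\mathbb E[\varepsilon_N]\le K_1N^{-1/2},\qquad
\varepsilon_N:=\sup_{x\in X}\Big|\int g(x,\cdot)\,d(\nu_N-\nu)\Big| .
$$

The true solution solves the sampled system with a first-stage shift of size at most $\varepsilon_N$. Well-posedness thus gives

$$
\sup_X|\vartheta_{\nu_N}-\vartheta_\nu|\le K_2\varepsilon_N.\tag{5.2}
$$

By [20], $|\min\{a,b\}|\le2|\phi(a,b;0)|\le2(|\phi(a,b;\mu)|+\mu)$. Together with (3.2), this shows that every feasible point of (5.1) is within $K_3(|\Psi|+\mu)$ of the exact sampled solution at the same $x$. Hence its objective value $V$ satisfies

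$$
\big|V-\rho|\Psi|^2-\vartheta_{\nu_N}(x)\big|\le K_4(|\Psi|+\mu).\tag{5.3}
$$

These estimates show that the level sets of (5.1) are compact, so a minimum is attained once the problem is feasible. They also give $V\ge\vartheta_{\nu_N}(x)-K_4\mu-K_4^2/(4\rho)$.

We claim that every $x$ has a feasible point with $\Psi=0$. The equation $\phi(a,b;\mu)=0$ is equivalent to $\min\{a,b\}=\omega(a-b)$, where

$$\omega(\tau)=\tfrac12\big(\sqrt{\tau^2+2\mu^2}-|\tau|\big)\in[0,\mu].$$

On the sample tree, the map $w\mapsto W(r,-r)$ with $r=\omega(w-\mathbf F(w))$ is continuous and bounded. A Brouwer fixed point is the required point. By (5.3), its value is at most $\vartheta_{\nu_N}(x)+K_4\mu$. Therefore

$$\vartheta_{\nu_N}(x^N)\le\min_X\vartheta_{\nu_N}+2K_4\mu+K_4^2/(4\rho),$$

and (5.2) completes the proof. □

Theorem 5.1 of [3] does not require a unique first-stage solution, but it restricts the growth of $\rho$ in terms of $N$ and $\mu$ and gives no rate. We next show that, for constant P-matrices, no distribution-free rate is possible without the hull condition.

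### 5.2. Failure of sampling without the hull condition

Let $M$ be a constant P-matrix. For $R$ scenarios with probability vector $p$, the hybrid system is $\mathrm{LCP}(Q(p),q)$, where $q=(q^0,q^1,\dots,q^R)$ and

$$
Q(p)=\begin{pmatrix}A&p_1B&\cdots&p_RB\\ C&D&&\\ \vdots&&\ddots&\\ C&&&D\end{pmatrix}.
$$

We allow $p_r=0$, since such a scenario does not affect $y$.

**Lemma 5.1.** *$\mathrm{LCP}(Q(p),q)$ has a solution. All its solutions satisfy $|w|\le K|q|$, where $K$ depends only on $M$ and $R$.*

**Proof.** Let $Z(v)$ solve $\mathrm{LCP}(D,v)$, and let $Y(e)$ be the first block of the solution of $\mathrm{LCP}(M,(e,0))$. Both maps are Lipschitz and vanish at $0$. The system is equivalent to $z^r=Z(Cy+q^r)$ for all $r$, together with

$$
y=Y\Big(q^0+\sum_rp_rB\big(Z(Cy+q^r)-Z(Cy)\big)\Big).
$$

The right side is continuous in $y$ and bounded by a constant times $|q|$. Brouwer's theorem gives a solution, and the bound follows. □

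**Lemma 5.2.** *Suppose that the P-matrix $M$ violates the hull condition, and let $R=2^s$. There are $p$, $q$, an index $i\le m$ and numbers $a<b$ such that every solution of $\mathrm{LCP}(Q(p),q+\tau\mathbf e_i)$ satisfies*

$$
y_i\le a\ \text{ if }\tau>0,\qquad a\le y_i\le b\ \text{ if }\tau=0,\qquad y_i\ge b\ \text{ if }\tau<0 .
$$

*Here $\mathbf e_i$ is the $i$th unit vector.*

**Proof.** *Choice of $p$ and $i$.* The principal minors of $Q(p)$ are

$$
\det\Big(\sum_rp_rM^{\alpha_r}\Big)_{\beta\beta}\ \prod_r\det D_{\alpha_r\alpha_r}.
$$

They are all positive at $p=(1,0,\dots,0)$. Since the hull condition fails, some minor is nonpositive at another probability vector. On the segment between the two, take the first $p$ at which a minor vanishes. Then $Q=Q(p)$ has nonnegative principal minors.

Let $\gamma$ be a minimal index set with $Q_{\gamma\gamma}$ singular. It contains a first-stage index $i$, and the principal submatrix on $\gamma\setminus\{i\}$ is nonsingular. Consequently $Q_{\gamma\gamma}$ has a null vector with nonzero $i$th entry, and its columns together with $\mathbf e_i$ span $\mathbb R^\gamma$.

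*Choice of $q$.* Consider the vectors $v-Qw+\tau\mathbf e_i$, where $\tau\in\mathbb R$, $w\ge0$ has support $\gamma$, and $v\ge0$ has the complementary support. By the spanning property they form an open set. Choose one outside the finite union $\mathcal Z$ of the proper subspaces spanned by columns of $(I,Q)$, and put $q=v-Qw$. The line $q+\tau\mathbf e_i$ meets $\mathcal Z$ for only finitely many $\tau$. Call the other values of $\tau$ *generic*.

At $\tau=0$, the vector $w$ is a solution, and so are its small displacements along the null vector. Let $a$ and $b$ be the minimum and maximum of $y_i$ over the compact solution set at $\tau=0$. Then $a<b$.

*Monotonicity in $\tau$.* It remains to show that any solutions $w,w'$ at values $\tau\ne\tau'$ satisfy

$$
(w_i'-w_i)(\tau'-\tau)\le0.\tag{5.4}
$$

First let $\tau'$ be generic. The columns of $(I,Q)$ corresponding to the positive entries of $w'$ and of its slack must span the whole space. So $w'$ is strictly complementary, and the principal submatrix on its support is nonsingular. Therefore, for small $\varepsilon>0$, the problem

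$$\mathrm{LCP}(Q+\varepsilon I,\ q+\tau'\mathbf e_i-\varepsilon w)$$

has a solution $w^\varepsilon$, with $w^\varepsilon\to w'$. The vector $w$ solves the same problem with $\tau$ in place of $\tau'$. For $u=w^\varepsilon-w$, complementarity gives

$$u_j((Q+\varepsilon I)u)_j\le0\quad(j\ne i),\qquad u_i((Q+\varepsilon I)u)_i\le-u_i(\tau'-\tau).$$

Since $Q+\varepsilon I$ is a P-matrix, $u_i(\tau'-\tau)\le0$. Letting $\varepsilon\to0$ proves (5.4).

For arbitrary $\tau\neq\tau'$, compare both solutions with a solution at a generic value between them. Such a solution exists by Lemma 5.1. □

**Theorem 5.2.** *Let $M$ be any P-matrix violating the hull condition. There is an instance of (1.1) with $(G,H)=M(y,z)+q(\xi)$, $X=[0,1]$, finite $\Xi$ and a smooth Lipschitz objective $|f|\le1$ that has the following property. For every $N$ and every possibly randomized rule $x^N$ based on $N$ samples,*

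$$
\sup_\nu\ \mathbb E\big[\vartheta_\nu(x^N)-\min_X\vartheta_\nu\big]\ge\tfrac12 .
$$

**Proof.** Take the data of Lemma 5.2. Let $\xi=(r,\sigma)$, where $r$ is the scenario and $\sigma\in\{-1,1\}$ is added to $G_i$. Let $f=x\chi(y_i)$, where $\chi$ is smooth and nondecreasing, equals $-1$ on $(-\infty,a]$ and equals $1$ on $[b,\infty)$.

Under $\nu^\pm$, let $r$ have distribution $p$, and let $\sigma$ be independent of $r$ with mean $\pm\varepsilon$. By Lemma 5.2, every equilibrium has objective value $-x$ under $\nu^+$ and $x$ under $\nu^-$. The optimality gaps are $1-x$ and $x$, respectively.

The two laws of the sample are at total variation distance at most $N\varepsilon$. Hence the two expected gaps sum to at least $1-N\varepsilon$. Let $\varepsilon\to0$. □

## 6. Complexity and sets of equilibria

In this section there is no upper-level variable. Fix a rational P-matrix $M$ and $\varepsilon>0$. We consider $n$ copies of the hybrid system whose here-and-now decisions interact weakly, so that the coefficient matrix is

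$$
\begin{pmatrix}I_n\otimes A+U&I_n\otimes B\\ I_n\otimes C&I_n\otimes D\end{pmatrix},\qquad |U|\le\varepsilon.\tag{6.1}
$$

The input of the problem $\mathrm{HYB}(M,\varepsilon)$ is a rational matrix $U$ as in (6.1) and a list of scenarios with rational probabilities and right-hand sides. The task is to find a solution of the hybrid system. We use two known results.

**Lemma 6.1** ([21]). *For fixed $\chi\ge0$, rational LCPs are solvable in polynomial time if their matrices belong to the class $P_*(\chi)$, that is, satisfy $u^TQu+4\chi\sum_i(u_i(Qu)_i)^+\ge0$ for all $u$.*

**Lemma 6.2** ([22, Theorem 2.1 and Remark 2]). *The following problem, called Pure-Circuit, is PPAD-complete. Each node of a circuit, which may have cycles, is an output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes subject to these rules.*

- *A NOR gate has two inputs. Its output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.*
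- *A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if the input is in $\{0,1\}$.*

*Hardness persists when the graph joining inputs to outputs has total degree at most four.*

**Theorem 6.1.** *For every rational P-matrix $M$ there is $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

(i) *All matrices (6.1) are P-matrices, and their pure here-and-now and pure wait-and-see systems are solvable in polynomial time. Every instance of $\mathrm{HYB}(M,\varepsilon)$ has a solution.*

(ii) *If $M$ satisfies the hull condition, then $\mathrm{HYB}(M,\varepsilon)$ is solvable in polynomial time.*

(iii) *Otherwise $\mathrm{HYB}(M,\varepsilon)$ is PPAD-hard, even with at most $2^s$ scenarios.*

**Proof.** Let $F(w)=Mw$, and suppose that $\|u\|^2\le\Gamma[u,\mathbf F(u)]$ for all $u$ on a given tree. Let $\widehat{\mathbf F}$ be the operator associated with (6.1), and let $\varepsilon\le1/(2\Gamma)$. Summing over the copies gives

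$$\|u\|^2\le\Gamma[u,\widehat{\mathbf F}(u)]+\Gamma\varepsilon\|u\|^2,\qquad\text{so}\qquad \|u\|^2\le2\Gamma[u,\widehat{\mathbf F}(u)].$$

Consequently

$$\langle u,\widehat{\mathbf F}(u)\rangle\ge-(|M|+\varepsilon)\|u\|^2\ge-2\Gamma(|M|+\varepsilon)[u,\widehat{\mathbf F}(u)].$$

Discard scenarios of probability zero, and multiply the rows of each remaining scenario by its probability. The resulting LCP matrix is a P-matrix in $P_*(\chi)$, with $\chi=\Gamma(|M|+\varepsilon)/2$.

On the one-scenario tree, a suitable $\Gamma$ exists for every P-matrix, by compactness of the unit sphere. Lemmas 6.1 and 5.1 then give (i). Under the hull condition, (4.3) provides one $\Gamma$ for all trees, which gives (ii).

For (iii), take the data of Lemma 5.2 and put $t=(y_i-a)/(b-a)$. By Lemma 5.1, there is $K\ge1$ such that $|t|\le K(1+|\tau|)$ for all solutions, even after a small change of $(p,q,a,b)$. The solution sets are locally bounded and have closed graph. Hence there is $\tau_0>0$ such that $-0.1<t<1.1$ whenever $|\tau|\le\tau_0$.

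Choose a rational $\eta>0$ with

$$4K\eta\le1,\qquad 7K\eta\le\tau_0,\qquad 4\eta<\varepsilon(b-a).$$

For $|\tau|\le\tau_0$, every solution satisfies

$$
-0.1<t<1.1,\qquad t<0.1\ \text{ if }\tau\ge0.1\eta,\qquad t>0.9\ \text{ if }\tau\le-0.1\eta.\tag{6.2}
$$

By compactness, these strict inequalities survive small changes of $(p,q,a,b)$. We may therefore take these data rational. They depend only on $M$ and $\varepsilon$.

Given a Pure-Circuit instance of degree at most four, use one copy for each node $j$, with the same scenarios for all copies. Set $\tau_j=\eta g_j$, where

- $g_j=t_{j'}+t_{j''}-\frac12$ if $j$ is the output of a NOR gate with inputs $j',j''$;
- $g_j=\frac13-t_{j'}$ or $g_j=\frac23-t_{j'}$ if $j$ is, respectively, the first or second output of a PURIFY gate with input $j'$.

The coupling matrix $U$ has at most four nonzero entries in each row and column, each of absolute value $\eta/(b-a)$. Thus $|U|\le\varepsilon$.

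Take any solution and put $\bar t=\max_j|t_j|$. Then $\bar t\le K+K\eta(2\bar t+1)$, so $\bar t\le3K$ and $|\tau_j|\le7K\eta\le\tau_0$. Hence (6.2) applies to every copy. Assign to node $j$ the value $0$ if $t_j<0.1$, the value $1$ if $t_j>0.9$, and $\bot$ otherwise.

At a NOR gate, two inputs $0$ give $g_j<-0.3$, and an input $1$ gives $g_j>0.3$. At a PURIFY gate, input $0$ gives $g_j>0.2$ for both outputs, and input $1$ gives $g_j<-0.2$ for both. For any input, the two values of $g_j$ differ by $1/3$, so one has absolute value at least $1/6$. By (6.2), all gates are satisfied. □

For the matrix of Section 2 with $\theta=4$, the switch (2.2) can be used directly. In that case a single fair coin, entering only the right-hand side, turns a polynomially solvable family of P-matrix LCPs into a PPAD-hard one.

The same switch gives an analogue of Mas-Colell's theorem on equilibrium price sets [23].

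**Theorem 6.2.** *For each $n$ there is a P-matrix, with $2n$ here-and-now variables and a positive definite block $D$, that has the following property. For every nonempty compact $\mathcal K\subset(0,1)^n$, some compactly supported distribution of the right-hand side makes the set of here-and-now solutions equal to*

$$\{(t,\tfrac12(\mathbf 1-t)):t\in\mathcal K\}.$$

**Proof.** Take $n$ copies of (2.1) with $\theta=4$, and let $t_j$ be the variable $y_1$ of copy $j$. Put $g(t)=\max\{0,t_1,\dots,t_n\}$. For a random vector $\zeta$, the wait-and-see block

$$0\le z_r\perp z_1+\dots+z_r-t_r+\zeta_r\ge0,\qquad r=1,\dots,n,$$

has a positive definite matrix, and its solution satisfies $\sum_rz_r=g(t-\zeta)$.

Add $2n$ such blocks, with random vectors $\zeta^{j+}$ and $\zeta^{j-}$. In copy $j$, replace $e$ by

$$e_j=\varepsilon\,\mathbb E[g(t-\zeta^{j+})-g(t-\zeta^{j-})],$$

which is the expectation of a linear function of the new variables. For $\varepsilon=0$, the whole matrix is block triangular with P-matrices on its diagonal. Fix $\varepsilon>0$ so small that it remains a P-matrix. This matrix depends only on $n$.

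Given $\mathcal K$, choose $t^0\in\mathcal K$ and a smooth compactly supported $\psi\ge0$ whose zero set in $[0,1]^n$ is $\mathcal K$. Put $\Phi_j(t)=\psi(t)(t_j-t^0_j)$.

Almost everywhere, $(\partial_1+\dots+\partial_n)g=1-\prod_r\mathbf 1_{\{t_r<0\}}$. Hence $g$ is a fundamental solution of

$$\mathcal D=(-1)^{n+1}\partial_1\cdots\partial_n(\partial_1+\dots+\partial_n),$$

and so $\Phi_j=g*\mathcal D\Phi_j$. The function $\mathcal D\Phi_j$ is nonzero, is compactly supported and has integral zero. Its positive and negative parts therefore have the same mass $c_j>0$. Divide them by $c_j$ and use them as the densities of $\zeta^{j+}$ and $\zeta^{j-}$. By (2.2), the system reduces to

$$0\le t_j\perp(t_j-1)^++\varepsilon c_j^{-1}\psi(t)(t_j-t_j^0)\ge0,\qquad j=1,\dots,n .$$

Every $t\in\mathcal K$ is a solution. Conversely, $t_j>1$ would make both sides of the $j$th relation positive, so any solution lies in $[0,1]^n$. If $\psi(t)>0$, the relations force $t=t^0$, which contradicts $\psi(t^0)=0$. Thus $t\in\mathcal K$. Finally, the variable $y_2$ of copy $j$ equals $(1-t_j)/2$. □

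## 7. Conclusions

For smooth constraints with bounded Jacobian and compactly supported parameters, the hull condition characterizes distribution-free well-posedness, with any number of stages. For two stages and a constant P-matrix, it also decides whether sampling is uniformly consistent on all Lipschitz instances with compact parameter sets. For rational such matrices, it separates polynomial solvability of weakly coupled systems from PPAD-hardness. The hybrid model of [3] therefore has difficulties that neither of its two ingredients has with the same matrix.

The criterion concerns all distributions at once, and a system violating it may still behave well under a particular distribution. It also forces the wait-and-see block to be a P-matrix, which excludes the Karush–Kuhn–Tucker system of the picnic-vendor example in [3]. The negative results of Sections 5 and 6 are proved only for constant matrices, and their nonlinear counterparts remain open.
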